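# Sharing the Strengths of AIC and BIC: Is It Really Always Impossible?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For simple linear regression with normal errors, Yang (2004) proved that no model selection criterion is both pointwise-risk adaptive, like BIC, and minimax-rate adaptive, like AIC. We determine the size and the scope of this conflict for two nested linear models with any log-concave error density. At every sample size and over all estimators, we find, up to constants free of the density, the smallest worst-case risk compatible with a given efficiency under the smaller model. It is the square of a Rényi modulus of the density, and an information criterion attains it. The two strengths can be shared if and only if the errors are bounded and each edge of their support carries a fixed fraction of the squared Hellinger distance between small shifts. In that case BIC itself has both. For symmetric errors of unknown scale we also find the optimal trade-off, and there the conflict is always present.

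## 1 Introduction

Consider the regression model

$$Y_i=f_\theta(x_i)+\varepsilon_i,\qquad f_\theta(x)=(1,x^\top)\theta,\qquad i=1,\dots,n,$$

where $x_i\in[-1,1]^{d-1}$ and the errors are independent with a common log-concave density $g$. We use the version of $g$ that is positive exactly on an open interval $(l_-,l_+)$, possibly infinite. Until Section 5, $g$ is known, and it need not be smooth or symmetric. Let $z_i=(1,x_i^\top)^\top$ and let $X$ be the matrix with rows $z_i^\top$. We assume that the smallest eigenvalue of $X^\top X/n$ is at least $\kappa>0$.

Model 1 is $\Theta_1=\mathbb R^d$, and model 0 is $\Theta_0=\mathbb R^k\times\{0\}$ with $1\le k<d$. The goal is to estimate $f_\theta(x)$ for $x$ in a set $\mathcal X\subset[-1,1]^{d-1}$. We assume that $\mathcal X$ contains two distinct points $x',x''$ at which every function in model 0 takes equal values. For simple linear regression ($d=2$, $k=1$), any two points will do.

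Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $\kappa$ and $|x'-x''|$. They may change from line to line, and $\asymp$ means equality up to such constants.

### 1.1 The two requirements

A procedure $\delta$ supplies an estimator $\hat f(x)$ for each $x\in\mathcal X$, by selection, by combining, or in any other way. Its risk is $R_\theta(\delta;x;n)=E_\theta(\hat f(x)-f_\theta(x))^2$. Let $R_j(x;n)$ be the minimax risk for estimating $f_\theta(x)$ over $\Theta_j$.

**Definition 1.** A procedure is *pointwise-risk adaptive* if for all $x\in\mathcal X$ and all $\theta$,

$$\limsup_{n\to\infty}R_\theta(\delta;x;n)/R_j(x;n)\le1,$$

where $j$ is the smaller model containing $\theta$. It is *minimax-rate adaptive* if $\sup_{\theta\in\Theta_j}R_\theta(\delta;x;n)=O(R_j(x;n))$ for all $x\in\mathcal X$ and $j=0,1$.

For normal errors the $R_j$ are the least squares risks, so the properties of the same names in Yang (2004) imply these. A selection rule is *consistent* if, for each $\theta$, it picks the smaller model containing $\theta$ with probability tending to one.

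### 1.2 Information criteria

Let $p_\theta(Y)=\prod_i g(Y_i-z_i^\top\theta)$ and $M_j=\sup_{\Theta_j}p_\theta(Y)$. When $M_j>0$, we fit model $j$ by the Pitman estimator

$$\hat\theta_j=\int_{\Theta_j}\theta\,p_\theta(Y)\,d\theta\Big/\int_{\Theta_j}p_\theta(Y)\,d\theta .$$

For normal errors this is least squares. It is classical that the best equivariant estimator $f_{\hat\theta_j}(x)$ is minimax over $\Theta_j$, with constant risk $R_j(x;n)$ there (Girshick and Savage (1951), Kiefer (1957)).

For $0\le a\le\infty$, let $\delta^a$ use $\hat\theta_0$ if $M_0>e^{-a}M_1$ and $\hat\theta_1$ otherwise. AIC has $a=d-k$, and BIC has $a=\frac12(d-k)\log n$.

Section 2 reviews earlier work and gives an example. Section 3 finds the optimal trade-off between the two requirements. Section 4 characterizes the densities for which both can be met. Section 5 treats an unknown scale, and Section 6 concludes.

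## 2 Earlier work and a motivating example

### 2.1 What is already known?

Foster and George (1994) observed that BIC misses the minimax rate. Theorem 3 of Yang (2004) extends this to every pointwise-risk adaptive selection rule in simple normal regression, and Yang (2005) treats consistent rules. Leeb and Pötscher (2008) cover sparse estimators when the errors have finite Fisher information, and Nguyen and Nguyen (2025) give a version for mixtures. Casella and Consonni (2009) discuss the role of contiguity in such proofs.

Van der Pas and Grünwald (2018) come within a factor $\log\log n$ of having both properties in exponential families, and they suggest that the impossibility holds much more generally. Kirichenko and Grünwald (2020) remove the gap by changing the definition of the minimax rate.

The quantitative problem goes back to Hodges and Lehmann (1952). For a normal mean with unit variance, risk $\eta$ at one point forces a maximal risk of order $\log(1/\eta)$ (Bickel (1983), Brown and Low (1996)). Related work includes Bickel (1984), Duchi and Ruan (2018) and Armstrong, Kline and Sun (2024). The inequalities of Brown and Low and of Duchi and Ruan are lower bounds based on the chi-square divergence. To our knowledge, matching bounds for general log-concave errors, and a criterion for the conflict to occur, have not been given.

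Two other lines of work supply ideas that we use. First, the Hellinger distance governs rates of estimation (Le Cam (1973), Ibragimov and Has'minskii (1981)). Recent finite-sample results for log-concave errors are due to Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026), and we claim no novelty for the unconstrained rate. Second, Pensia, Jog and Loh (2024) describe tests of two simple hypotheses with very unequal error probabilities by a skewed Hellinger affinity. We use a skewed affinity in the same spirit.

### 2.2 Two error distributions

Take simple linear regression with errors uniform on $(-1,1)$. AIC and BIC both select model 0 exactly when the range of the $Y_i$ is less than 2. This rule never errs under model 0, and it detects slopes of order $1/n$, which is the estimation rate. So there seems to be no conflict.

Now take exponential errors. The rate is again $1/n$, and the support again moves with the parameter. Should we expect the same conclusion? This time a low enough intercept makes any data set possible under model 0. We will see that the conflict is not only present but more severe than for normal errors.

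## 3 What does efficiency under the smaller model cost?

### 3.1 The optimal trade-off

**Definition 2.** For $0\le\eta\le1$, let $W_n(\eta)$ be the infimum of $\sup_{x\in\mathcal X}\sup_{\theta\in\Theta_1}R_\theta(\delta;x;n)$ over all procedures satisfying

$$R_\theta(\delta;x;n)\le(1+\eta)R_0(x;n)\quad\text{for all }\theta\in\Theta_0,\ x\in\mathcal X. \tag{1}$$

For $0\le\lambda\le1/2$, with the convention $0^0=0$, put

$$A_\lambda(h)=\int g(y)^{1-\lambda}g(y+h)^\lambda\,dy,\qquad D_\lambda(h)=-\log A_\lambda(h).$$

Then $H^2(h)=1-A_{1/2}(h)$ is the squared Hellinger distance between $g$ and its shift. For real $n\ge1$, define

$$\omega_n(\lambda)=\sup\{|h|:nD_\lambda(h)\le1\},\qquad r_n=\omega_n(1/2).$$

The supremum is over both signs of $h$, which matters for asymmetric $g$. Write $L=2+\log(1/\eta)$, with $1/L=0$ when $\eta=0$.

**Theorem 1.** *For every log-concave $g$, every $n$, every $x\in\mathcal X$ and every $\eta\in[0,1]$,*

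$$R_0(x;n)\asymp R_1(x;n)\asymp r_n^2\qquad\text{and}\qquad W_n(\eta)\asymp\omega_n(1/L)^2 .$$

*The criterion $\delta^a$ with $a=C+4\log(1/\eta)$ satisfies (1) and attains this order.*

**Remarks:**

1. The constants do not depend on $g$, $n$ or $\eta$. When $\eta=0$, both sides of the second relation may be infinite.
2. The lower bound holds for all procedures. Thus combining the models can improve on selection by at most a constant factor in this problem.
3. The proof also shows that AIC is minimax-rate adaptive for every log-concave $g$.

### 3.2 Five lemmas and the proof

**Lemma 1.** *Let $0\le\lambda\le\mu\le1/2$ with $\mu>0$.*

*(i) $D_\lambda$ is nonnegative and convex with $D_\lambda(0)=0$. Hence $nD_\lambda(h)\ge|h|/\omega_n(\lambda)-1$.*

*(ii) $(\lambda/\mu)D_\mu\le D_\lambda\le2D_\mu$. Hence $\omega_n(\mu)\le2\omega_n(\lambda)$, and $\omega_n(\lambda)\le(\mu/\lambda)\omega_n(\mu)$ if $\lambda>0$.*

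*(iii) $0<r_n<\infty$ and $H^2(r_n)=1-e^{-1/n}$. For $1\le m\le n$ and integers $j\ge1$,*

$$r_n\le r_m\le(n/m)r_n,\qquad H(jh)\le jH(h),\qquad r_{2j^2m}\le r_m/j .$$

**Proof:** The integrand of $A_\lambda$ is log-concave in $(y,h)$, and marginals of log-concave functions are log-concave (Prékopa (1973)). This gives (i).

Jensen's inequality under $g$ gives $A_\lambda\le A_\mu^{\lambda/\mu}$. Under $g(\cdot+h)$ it gives $A_\mu\le A_\lambda^{(1-\mu)/(1-\lambda)}$. The statements about $\omega_n$ in (ii) follow by convexity.

The function $A_{1/2}$ is continuous and even, and it tends to zero at infinity. With convexity, this gives the assertions of (iii) up to the first displayed one. The second is the triangle inequality. The third follows from $H^2(jr_{2j^2m})\le1/(2m)\le1-e^{-1/m}$. ∎

**Lemma 2.** *There are at most $C$ index sets $G\subset\{1,\dots,n\}$, each of size at least $cn$, with the following property. For every $u\in\mathbb R^d$, there is one of them on which either $z_i^\top u\ge c|u|$ throughout or $z_i^\top u\le-c|u|$ throughout.*

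**Proof:** For a unit vector $v$, the numbers $(z_i^\top v)^2$ are at most $d$ and average at least $\kappa$. So at least $\kappa n/(2d)$ of them are at least $\kappa/2$, and for at least half of these $z_i^\top v$ has the same sign. Take these index sets as $v$ runs through a $\sqrt{\kappa/(8d)}$-net of the unit sphere. ∎

When $\theta$ is the true parameter, let

$$Z(u)=\frac{p_{\theta-u}(Y)}{p_\theta(Y)}=\prod_i\frac{g(\varepsilon_i+z_i^\top u)}{g(\varepsilon_i)},\qquad S_\lambda=\{u:Z(u)^\lambda\ge e^{-1}\},\qquad \rho_\lambda=\sup_{u\in S_\lambda}|u| .$$

The random set $S_\lambda$ is convex and contains 0. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors and put $v_j=(\mathbf e_1+\mathbf e_j)/2$. Then $0\le z_i^\top v_j\le1$, so moving along $v_j$ shifts all observations in the same direction.

**Lemma 3.** *(i) If $nD_\lambda(h)\le1$ and $0<t\le1$, then $P(thv_j\notin S_\lambda)\le8t$.*

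*(ii) $E\rho_\lambda^4\le C\omega_n(\lambda)^4$.*

**Proof:** We have $EZ(u)\le1$ and $EZ(u)^\lambda=\exp\{-\sum_iD_\lambda(z_i^\top u)\}$. The function

$$\phi(z)=1-\lambda+\lambda z-z^\lambda$$

is nonnegative, and it exceeds $1/2-1/e>1/8$ when $z^\lambda<e^{-1}$. For $u=thv_j$, convexity of $D_\lambda$ gives $E\phi(Z(u))\le1-EZ(u)^\lambda\le t$. Markov's inequality proves (i).

For (ii), we may assume that $\omega=\omega_n(\lambda)$ is finite. By Lemmas 1 and 2,

$$P(u\in S_\lambda)\le e\,EZ(u)^\lambda\le e^{2-c|u|/\omega}.$$

So the part of $S_\lambda$ in $\{|u|\ge s\omega/4\}$ has expected volume at most $C\omega^de^{-cs}$.

Choose $h$ with $nD_\lambda(h)\le1$ and $|h|\ge\omega/2$. Let $\Delta$ be the simplex with vertices $0,thv_1,\dots,thv_d$. It lies in the ball of radius $\omega$ and has volume at least $c(t\omega)^d$. By (i) and convexity, $\Delta\subset S_\lambda$ except with probability $8dt$.

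Suppose that $\Delta\subset S_\lambda$ and that $S_\lambda$ contains a point $u$ with $|u|>s\omega$, where $s\ge2$. Then $S_\lambda$ contains $(u+\Delta)/2$, all of whose points have norm at least $s\omega/4$. Markov's inequality for the volume gives

$$P(\rho_\lambda>s\omega)\le8dt+Ct^{-d}e^{-cs}.$$

The choice $t=e^{-cs/(d+1)}$ shows that $\rho_\lambda/\omega$ has an exponential tail. ∎

Part (i) of the next lemma is a weak form of an inequality of Fradelizi (1997).

**Lemma 4.** *(i) If $M_j>0$, then $p_{\hat\theta_j}(Y)\ge4^{-d}M_j$.*

*(ii) $P_\theta(p_\theta(Y)\le e^{-a}M_1)\le2^de^{-a/2}$.*

**Proof:** Let $F$ be an integrable log-concave function on a space of dimension at most $d$, with supremum $F^*$. Integrate $\sqrt{F(u)F(v)}\le F((u+v)/2)$ over $u$ and let $F(v)\to F^*$. This gives

$$\int\sqrt{F^*F}\le2^d\int F. \tag{2}$$

If $U$ has density proportional to $F$, two uses of Jensen's inequality give

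$$\log F(EU)\ge E\log F(U)\ge\log F^*-2\log E\sqrt{F^*/F(U)}\ge\log F^*-d\log4 .$$

This proves (i).

For (ii), apply (2) to $y\mapsto p_\theta(y)$ on each translate of the column space of $X$. Its supremum there is $M_1$. Fubini's theorem gives $E_\theta\sqrt{M_1/p_\theta(Y)}\le2^d$, and Markov's inequality finishes the proof. ∎

Let $\gamma(\theta)=f_\theta(x')-f_\theta(x'')$. This linear function vanishes on $\Theta_0$.

**Lemma 5.** *For any statistic $B$, any $\theta\in\Theta_0$ and $0<\lambda\le1/2$, with $\omega=\omega_n(\lambda)$,*

$$\sup_{\vartheta\in\Theta_1}E_\vartheta(B-\gamma(\vartheta))^2\ge c\,\omega^2-e^{1/\lambda}E_\theta\min(B^2,\omega^2).$$

**Proof:** Choose $j$ with $|\gamma(\mathbf e_j)|\ge c$, and $h$ with $nD_\lambda(h)\le1$ and $|h|\ge\omega/2$. Put $\vartheta=\theta+hv_j/32$ and $s=|\gamma(\vartheta)|/2$, so that $c\omega\le s\le\omega$. By Lemma 3(i), $P_\vartheta(p_\theta<e^{-1/\lambda}p_\vartheta)\le1/4$. Hence every event $\mathcal A$ satisfies

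$$P_\vartheta(\mathcal A)\le\tfrac14+e^{1/\lambda}P_\theta(\mathcal A). \tag{3}$$

The risk at $\vartheta$ is therefore at least

$$s^2P_\vartheta(|B|<s)\ge\tfrac34s^2-e^{1/\lambda}s^2P_\theta(|B|\ge s),$$

and $s^2P_\theta(|B|\ge s)\le E_\theta\min(B^2,\omega^2)$. ∎

**Proof of Theorem 1:** We begin with the upper bounds. Let $\hat\theta$ be the estimator used by $\delta^a$ and let $\lambda=1/(2+a)$. For finite $a$, Lemma 4(i) gives

$$Z(\theta-\hat\theta)\ge4^{-d}e^{-a}\ge e^{-d/\lambda},$$

whichever model is selected. For $a=\infty$ it gives $Z(\theta-\hat\theta)>0$. Since $Z$ is log-concave and $Z(0)=1$, in both cases $(\theta-\hat\theta)/d\in S_\lambda$. By Lemma 3(ii),

$$E_\theta|\hat\theta-\theta|^4\le C\,\omega_n\big(1/(2+a)\big)^4\quad\text{for all }\theta\in\Theta_1. \tag{4}$$

The rule with $a=0$ always uses $\hat\theta_1$. Hence $E_\theta|\hat\theta_1-\theta|^4\le Cr_n^4$ and $R_0\le R_1\le Cr_n^2$. Conversely, the distributions of $Y$ at $\theta=0$ and $\theta=r_n\mathbf e_1$ have Hellinger affinity $e^{-1}$. So Le Cam's two-point bound gives

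$$R_0(x;n)\ge\frac{r_n^2}{4}\int\min(p_0,p_{r_n\mathbf e_1})\ge\frac{r_n^2}{8e^2}. \tag{5}$$

For $\theta\in\Theta_0$, Lemma 4(ii) shows that model 1 is selected with probability at most $2^de^{-a/2}$. By the Cauchy–Schwarz inequality,

$$R_\theta(\delta^a;x;n)\le R_0(x;n)+Cr_n^2e^{-a/4}\le(1+Ce^{-a/4})R_0(x;n). \tag{6}$$

Thus $a=C+4\log(1/\eta)$ ensures (1). Since $L\le2+a\le CL$, (4) and Lemma 1(ii) bound the worst-case risk by $C\omega_n(1/L)^2$.

For the lower bound, let $\delta$ satisfy (1) and have worst-case risk $W$. Put $B=\hat f(x')-\hat f(x'')$ and $T=(\hat f(x')+\hat f(x''))/2$. For $\theta\in\Theta_0$ the two estimators have the same target, so

$$\tfrac14E_\theta B^2=\tfrac12\{R_\theta(\delta;x';n)+R_\theta(\delta;x'';n)\}-E_\theta(T-f_\theta(x'))^2. \tag{7}$$

The supremum over $\Theta_0$ of the last expectation is at least $R_0(x';n)=R_0(x'';n)$. Therefore $\inf_{\Theta_0}E_\theta B^2\le4\eta R_0(x';n)\le4\eta W$. Also $E_\vartheta(B-\gamma(\vartheta))^2\le4W$ for all $\vartheta$.

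If $\eta>0$, apply Lemma 5 with $\lambda=1/L$. Since $e^L\eta=e^2$, we obtain $(4+4e^2)W\ge c\,\omega_n(1/L)^2$.

If $\eta=0$, it follows that $W\ge c\,\omega_n(\lambda)^2$ for every $\lambda>0$. Dominated convergence gives $D_\lambda\to D_0$ pointwise as $\lambda\downarrow0$. So $nD_0(h)\le1$ implies $nD_\lambda(h/2)\le1$ for small $\lambda$, and $\sup_{\lambda>0}\omega_n(\lambda)\ge\omega_n(0)/2$. Theorem 1 is proved. ∎

### 3.3 How large is the price?

**Proposition 1.** *For $L\le n$, the ratio $W_n(\eta)/r_n^2$ has the following order, with constants that may also depend on the shape parameters.*

| Error distribution | Order of $W_n(\eta)/r_n^2$ |
|---|---|
| Normal | $L$ |
| Gamma$(\alpha)$, $1\le\alpha<2$ | $L^{2/\alpha}$ |
| Beta$(\alpha,\beta)$, $1\le\alpha\le\beta$, $\alpha<2$ | $\min(L^{2/\alpha},\,n^{2/\alpha-2/\beta})$ |
| Beta$(2,2)$ | $\min(L,\log n)$ |
| Beta$(\alpha,\beta)$, $2<\alpha\le\beta$ | $\min(L,\,n^{1-2/\beta})$ |

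For example, $\eta=1/n$ costs a factor $\log n$ for normal errors, $(\log n)^2$ for exponential errors, and only a constant for uniform errors.

**Proof of Proposition 1:** For the standard normal density, $D_\lambda(h)=\lambda(1-\lambda)h^2/2$, which gives the first row.

In the other cases, take $|h|$ small. Let $\chi(h)$ be $|h|^\alpha$, $h^2\log(1/|h|)$ or $h^2$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. With $g_h=g(\cdot-h)$, the inequality $z^\lambda\ge1+\lambda\log z$ gives

$$1-A_\lambda(h)\le1-A_0(h)+\lambda\int_{g>0}\{g_h\log(g_h/g)-g_h+g\}.$$

Let $s(y)$ be the distance from $y$ to the nearest endpoint of the support. The region $s(y)\le2|h|$ contributes $O(|h|^\alpha)$ to the integral, as is seen by rescaling by $|h|$. Elsewhere the integrand is at most $(g_h-g)^2/g\le Ch^2g(y)(1+s(y)^{-2})$. So the integral is $O(\chi(h))$.

Conversely, $H^2(h)\ge c\chi(h)$. For $\alpha<2$ this follows from the mass of $(0,|h|)$. For $\alpha\ge2$ it follows from $(\sqrt{g_h}-\sqrt g)^2\ge ch^2y^{\alpha-3}$ on $2|h|<y<c$. Together with Lemma 1(ii), these bounds give

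$$D_\lambda(h)\asymp D_0(h)+\lambda\chi(h).$$

For $h<0$, $D_0(h)\asymp|h|^\alpha$. For $h>0$, it is of order $h^\beta$ in the Beta case and zero in the Gamma case. Thus $r_m^2$ has order $m^{-2/\alpha}$, $1/(m\log2m)$ or $1/m$ in the three ranges of $\alpha$. By convexity, $\omega_n(1/L)\asymp\min(r_{n/L},n^{-1/\beta})$, with the second term omitted in the Gamma case. The table follows. ∎

## 4 When can the two strengths be shared?

Now fix $g$ and let $n\to\infty$, with the design condition holding for all large $n$. If the support is bounded, let

$$\Lambda(h)=\min\{P(\varepsilon_1<l_-+h),\ P(\varepsilon_1>l_+-h)\}.$$

**Theorem 2.** *For a log-concave $g$, the following are equivalent.*

*(a) Some procedure is both pointwise-risk adaptive and minimax-rate adaptive.*

*(b) Some consistent selection rule, followed by some estimator with values in the selected model, is minimax-rate adaptive.*

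*(c) BIC is consistent, pointwise-risk adaptive and minimax-rate adaptive.*

*(d) The support of $g$ is bounded and $\liminf_{h\downarrow0}\Lambda(h)/H^2(h)>0$.*

In short, if BIC cannot have both strengths, then nothing can.

**Remarks:**

1. Theorem 3 of Yang (2004) is a special case, even for an arbitrary estimator at a single point $x_0\ne0$. In simple normal regression with a centered design, fix the variance, take $\mathcal X=\{0,x_0\}$ and set $\hat f(0)=\bar Y$. This estimator has risk $R_0(0;n)=R_1(0;n)$, so both requirements hold at 0. Since (d) fails, one of them must fail at $x_0$.
2. The conflict occurs whenever the support is unbounded on at least one side, even if the Fisher information is infinite.
3. By the proof of Proposition 1, a log-concave Beta$(\alpha,\beta)$ density satisfies (d) if and only if $\alpha=\beta<2$. The uniform and semicircle laws qualify, but Beta$(2,2)$ and Beta$(1,1.01)$ do not.

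Pointwise convergence in $\theta$ does not give (1). To bridge the gap we need a version of Le Cam's principle that superefficiency cannot hold on average. We prove it directly, since no limit experiment is assumed.

We use a limited translation device in the spirit of Efron and Morris (1971). Let $I$ be a closed interval, let $\rho$ be the largest distance from a number $f$ to a point of $I$, and let $\bar T$ be the point of $I$ nearest to $T$. Then

$$(\bar T-f)^2\le\min\{(T-f)^2,\rho^2\}+\rho^2\,1\{f\notin I\}. \tag{8}$$

**Lemma 6.** *Let $w$ be a continuous probability density on $\Theta_0$. For any estimators $T_n$, the average risk $b_n=\int E_\theta(T_n-f_\theta(x))^2w(\theta)\,d\theta$ satisfies $\liminf b_n/R_0(x;n)\ge1$.*

**Proof:** Let $\tilde\theta$ be the least squares estimator in model 0, with $E\varepsilon_1$ subtracted from its intercept. Draw $t$ from $w$ independently of the data, and put

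$$T^*=T_n\big(Y+X(t-\tilde\theta)\big)-f_{t-\tilde\theta}(x).$$

For $\theta\in\Theta_0$,

$$T^*-f_\theta(x)=T_n(X\theta'+\varepsilon)-f_{\theta'}(x),\qquad\theta'=t-(\tilde\theta-\theta).$$

The difference $\tilde\theta-\theta$ depends only on $\varepsilon$ and tends to zero in probability. By Scheffé's lemma, the total variation distance between $w$ and the law of $\theta'$ given $\varepsilon$ tends to zero in probability. So for fixed $K$, uniformly on $\Theta_0$,

$$E_\theta\min\{(T^*-f_\theta(x))^2,Kr_n^2\}\le b_n+o(r_n^2).$$

Fix $a>0$ and let $I$ be the closure of $\{f_\vartheta(x):p_\vartheta(Y)>e^{-a}M_1\}$. By Lemma 4, $I$ misses $f_\theta(x)$ with probability at most $2^de^{-a/2}$. By Lemmas 3 and 1, $E\rho^4\le C(2+a)^4r_n^4$.

Apply (8) to $T^*$, and use $\min(s,\rho^2)\le\min(s,Kr_n^2)+\rho^4/(Kr_n^2)$. Randomization cannot lower the minimax risk under a convex loss, so

$$R_0(x;n)\le b_n+o(r_n^2)+Cr_n^2\{(2+a)^4/K+(2+a)^2e^{-a/4}\}.$$

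Divide by $R_0(x;n)\asymp r_n^2$, and let $n$, then $K$, then $a$ tend to infinity. ∎

**Proof of Theorem 2:** Clearly (c) implies (a) and (b).

Assume (d). Since $D_0(h)\ge\Lambda(|h|)$, the ratio $D_0/D_{1/2}$ is bounded away from zero near the origin. Convexity and $r_n\to0$ then give $\omega_n(0)=O(r_n)$. By (4) and Lemma 1(ii), BIC satisfies $\sup_\theta E_\theta|\hat\theta-\theta|^4=O(r_n^4)$, so it is minimax-rate adaptive.

On $\Theta_0$, consistency and pointwise-risk adaptation follow from Lemma 4(ii) and (6). For fixed $\theta\notin\Theta_0$, selecting model 0 forces $|\hat\theta-\theta|\ge\operatorname{dist}(\theta,\Theta_0)$. By the fourth moment bound, this event has probability $O(r_n^4)$ and contributes $O(r_n^4)$ to the risk. Its complement contributes at most $R_1(x;n)$. Hence (c) holds.

It remains to derive (d) from (a) or (b). Let $B=\hat f(x')-\hat f(x'')$.

*Step 1.* There are $\theta_n\in\Theta_0$ such that, for every fixed $\lambda>0$,

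$$E_{\theta_n}\min\{B^2,\omega_n(\lambda)^2\}=o(r_n^2). \tag{9}$$

Under (b), any fixed $\theta\in\Theta_0$ works, because $P_\theta(B\ne0)\to0$ and $\omega_n(\lambda)\le r_n/(2\lambda)$.

Under (a), integrate (7) against $w$. The risk ratios are uniformly bounded by minimax-rate adaptation. By Fatou's lemma, the first term on the right therefore averages to at most $(1+o(1))R_0(x';n)$. By Lemma 6, the subtracted term averages to at least $(1-o(1))R_0(x';n)$. So $\int E_\theta B^2\,w(\theta)\,d\theta=o(r_n^2)$, which gives (9).

Now Lemma 5 and minimax-rate adaptation yield an integer $K$, *not depending on $\lambda$*, such that

$$\limsup_{n\to\infty}\omega_n(\lambda)/r_n<K\quad\text{for every }\lambda\in(0,1/2].$$

*Step 2.* Take $\lambda=1/(56K^2)$, $h=Kr_n$ and $U=g(\varepsilon_1+h)/g(\varepsilon_1)$. For all large $n$ we have $nD_\lambda(h)>1$, so $1-A_\lambda(h)\ge1/(2n)$. With $\phi$ as in Lemma 3,

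$$1-A_\lambda(h)=E\phi(U)+\lambda(1-EU),\qquad 2H^2(h)=E(\sqrt U-1)^2+(1-EU).$$

For $z<1/8$ we have $\phi(z)\le1$. For $z\ge1/8$,

$$\phi(z)\le\lambda(z-1-\log z)\le\lambda(1+2/\sqrt z)(\sqrt z-1)^2\le7\lambda(\sqrt z-1)^2 .$$

Since $H^2(h)\le K^2/n$, it follows that

$$P(U<1/8)\ge\frac1{2n}-14\lambda H^2(h)\ge\frac1{4n}.$$

*Step 3.* Define $q_n$ by $P(\varepsilon_1>q_n)=1/(4n)$. By log-concavity, $g(y+h)/g(y)$ is nonincreasing on the support. So Step 2 shows that $g(y+h)\le g(y)/8$ for all $y>q_n$. Integration gives $P(\varepsilon_1>q_n+h)\le1/(32n)$, that is,

$$q_{8n}\le q_n+Kr_n\quad\text{for all large }n.$$

Apply this at $n,8n,64n,\dots$ and use $r_{8n}\le r_n/2$. We obtain $l_+\le q_n+2Kr_n<\infty$. The same argument with $h=-Kr_n$ treats the left endpoint. Thus the support is bounded and $\Lambda(2Kr_n)\ge1/(4n)$ for all large $n$.

Finally, for small $h>0$ choose $n$ with $2Kr_{n+1}\le h\le2Kr_n$. Then $\Lambda(h)\ge1/(4n+4)$ and $H^2(h)\le4K^2/n$. This gives (d), and Theorem 2 is proved. ∎

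## 5 What if the scale is unknown?

In Yang (2004) the error variance is unknown. Accordingly, suppose now that

$$Y_i=f_\theta(x_i)+\sigma\varepsilon_i,$$

where $g$ is log-concave and symmetric about zero, and $\sigma>0$ is unknown. Divide all risks by $\sigma^2$, and let $\sigma$ range over $(0,\infty)$ in both models. Write $R_j^*(x;n)$ and $W_n^*(\eta)$ for the resulting quantities, and read Definition 1 in the same way.

**Theorem 3.** *There is a constant $c_0>0$ such that, for every symmetric log-concave $g$ and $L\le c_0n$,*

$$R_0^*(x;n)\asymp R_1^*(x;n)\asymp r_n^2\qquad\text{and}\qquad W_n^*(\eta)\asymp r_{n/L}^2 .$$

*For every such $g$, no procedure is both pointwise-risk adaptive and minimax-rate adaptive, and no consistent selection rule is minimax-rate adaptive.*

**Remarks:**

1. The cost amounts to dividing the sample size by $L$. By Lemma 1(iii), $cL\le W_n^*(\eta)/r_n^2\le CL^2$. Normal errors attain the lower order and uniform errors the upper one.
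2. For uniform errors, ignorance of $\sigma$ leaves the minimax rate unchanged, yet it raises the price from a constant to $L^2$. The reason is that a slightly larger scale can hide a slope.

Wang and Gao (2026) showed that mid-summaries attain the Hellinger rate for symmetric log-concave errors, even when $g$ is unknown. Part (i) below is a variance bound of that kind for known $g$. Part (ii) makes Remark 2 precise.

**Lemma 7.** *There is an absolute constant $m_0\ge4$ such that the following hold for all integers $m\ge m_0$.*

*(i) Some convex combination $T_m$ of the mid-summaries $(y_{(\nu)}+y_{(m+1-\nu)})/2$ satisfies $ET_m(\varepsilon_1,\dots,\varepsilon_m)^2\le Cr_m^2$.*

*(ii) There are $h\asymp r_m$ and $\tau\in[1/2,1]$ such that, for all $|t|\le h$, the density $\tilde g(y)=\tau g(\tau y+t)$ satisfies $\int g\log(g/\tilde g)\le C/m$.*

**Proof:** Let $\bar G(y)=P(\varepsilon_1>y)$, $Q=\bar G^{-1}$ and $\psi=g/\bar G$. By log-concavity, $\psi$ is nondecreasing, $|(\log g)'(y)|\le\psi(|y|)$ almost everywhere on the support, and $g\circ Q$ is concave. Put

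$$s(u)=\psi(Q(u))=g(Q(u))/u,\qquad s_\nu=s(\nu/m),\qquad J=\sum_{\nu\le m/2}s_\nu^2 .$$

*The variance.* Give the $\nu$th mid-summary weight $s_\nu^2/J$, for $\nu\le m/2$. The errors in decreasing order can be represented as $Q(U_\nu)$, where $U_\nu=\exp(-\sum_{i=\nu}^m\xi_i/i)$ and the $\xi_i$ are independent standard exponentials. By symmetry, $ET_m^2\le\operatorname{Var}F$, where $F=\sum_\nu(s_\nu^2/J)Q(U_\nu)$.

For $i\ge\nu$ we have $\partial Q(U_\nu)/\partial\xi_i=1/(i\,s(U_\nu))$. Concavity of $g\circ Q$ gives $s(u)/s(v)\le1+v/(u(1-v))$. Also

$$E\Big(\frac{U_\nu}{1-U_\nu}\Big)^2=\frac{\nu(\nu+1)}{(m-\nu)(m-\nu-1)}\le C\Big(\frac\nu m\Big)^2 .$$

Hence $E\,s(U_\nu)^{-2}\le Cs_\nu^{-2}$. The product exponential law satisfies the Poincaré inequality $\operatorname{Var}F\le4E|\nabla F|^2$ (see Bobkov and Ledoux (1997)). By the inequalities of Minkowski and Hardy,

$$ET_m^2\le\frac C{J^2}\sum_{i=1}^m\Big(\frac1i\sum_{\nu\le\min(i,m/2)}s_\nu\Big)^2\le\frac CJ. \tag{10}$$

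*The divergence.* Put $h=1/(4\sqrt J)$, $b=Q(1/m)$ and $\tau=1-h/b$. Then $h\psi(b)\le1/4$. Since $bg(0)\ge P(0<\varepsilon_1<b)\ge1/4$, we have $h/b\le2h\psi(0)\le1/2$ and $|\log\tau|\le4h\psi(0)\le1$. With $\ell=\log(\tilde g/g)$, the divergence equals $\int(\tilde g-g-g\ell)$.

For $0\le y\le b$ we have $\bar G(y+2h)\ge\bar G(y)-2hg(y)\ge\bar G(y)/2$. So $y+2h$ lies in the support and $\psi(y+2h)\le2\psi(y)$. For $|y|\le b$, the point $\tau y+t$ is within $2h$ of $y$, and therefore $|\ell(y)|\le8h\psi(|y|)\le2$. This region contributes at most

$$C\int_{-b}^bg\ell^2\le Ch^2\int_{1/m}^{1/2}s(u)^2\,du\le Ch^2J/m\le C/m .$$

For $|y|>b$ we have $|\tau y+t|\le|y|$. So $\tilde g\ge\tau g$, and the integrand is at most $\tilde g$. This region contributes at most $2\bar G(b-2h)\le2e^{2h\psi(b)}/m\le C/m$.

*Comparison with $r_m$.* Use the divergence bound at $t=0$ and $t=\tau h$. It shows that $g$ and $g(\cdot-h)$ are both within squared Hellinger distance $C/m$ of $\tau g(\tau\,\cdot)$. Thus $H^2(h)\le C/m$, and for $m\ge m_0$ Lemma 1(i) gives $h\le Cr_m$. With (10), this proves (i). Finally, $T_m$ is an equivariant location estimator, so (10) and the two-point bound in (5) give $r_m\le Ch$. ∎

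**Proof of Theorem 3:** We first build a confidence interval that does not use $\sigma$, by the blocking device familiar from median-of-means estimation.

Let $K$ be an integer with $3\le K\le cn$. In each set $G$ of Lemma 2, choose $4K$ disjoint blocks of a common size $m\asymp n/K$, with $m\ge m_0$. For $\vartheta\in\mathbb R^d$, apply $T_m$ to the residuals $Y-X\vartheta$ in each block. Let $T_G^-(\vartheta)$ and $T_G^+(\vartheta)$ be the $K$th smallest and the $K$th largest of these values. Define

$$\Psi(\vartheta)=\max_G\max\{T_G^-(\vartheta),-T_G^+(\vartheta),0\},\qquad V=\max_{G,\pm}|T_G^\pm(\theta)| .$$

The statistic $T_m$ is continuous, coordinatewise nondecreasing and translation equivariant. So Lemma 2 gives $\Psi(\theta+u)\ge c|u|-V$, while $\Psi(\theta)\le V$. The minimizers of $\Psi$ thus form a nonempty compact set within distance $CV$ of $\theta$. Let $I$ be the convex hull of their fitted values at $x$.

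At the true $\theta$, the block values within each $G$ are independent and symmetric. Hoeffding's inequality gives $P(\Psi(\theta)>0)\le Ce^{-K/2}$. The event $V>s\sigma r_m$ requires $K$ block values in some $G$ to exceed $s\sigma r_m$ in absolute value. By Lemma 7(i) and a union bound, its probability is at most $C(C/s^2)^K$. Since $K\ge3$, we obtain, in the notation of (8),

$$P(f_\theta(x)\notin I)\le Ce^{-K/2},\qquad E(\rho/\sigma)^4\le Cr_{n/K}^4\le CK^4r_n^4. \tag{11}$$

*Upper bounds.* The midpoint of $I$ with $K=3$ shows that $R_1^*\le Cr_n^2$. Also $R_1^*\ge R_0^*\ge cr_n^2$ by (5).

Next take an estimator whose maximal risk in model 0 is at most $(1+\eta/2)R_0^*$, and move it to the nearest point of $I$. By (8) and (11), this adds at most $CK^2e^{-K/4}r_n^2$ to its risk. With $K=\lceil CL\rceil$, the addition is at most $\eta R_0^*/2$. By (11), the worst-case risk is at most $Cr_{n/L}^2$.

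*Lower bound.* Fix $\theta\in\Theta_0$ and $\sigma$, and call the corresponding law $P_0$. Take $h$ and $\tau$ from Lemma 7(ii) with $m=\lceil C_1n/L\rceil$, and choose $j$ with $|\gamma(\mathbf e_j)|\ge c$. Let $P_1$ be the law with parameters $(\theta+\tau\sigma h\mathbf e_j,\ \tau\sigma)$.

The variable $(Y_i-f_\theta(x_i))/(\tau\sigma)-hz_{ij}$ has density $g(y)$ under $P_1$ and density $\tau g(\tau y+\tau hz_{ij})$ under $P_0$. Hence $\mathrm{KL}(P_1\|P_0)\le Cn/m\le L/4$ if $C_1$ is large. The entropy inequality

$$LP_1(\mathcal A)\le\mathrm{KL}(P_1\|P_0)+\log\{1+e^LP_0(\mathcal A)\}$$

then gives (3) for this pair, with $1/\lambda=L$. The rest of the proof of Lemma 5 shows that the worst-case normalized risk of any $B$ for estimating $\gamma$ is at least

$$c\,r_{n/L}^2-e^LE_{\theta,\sigma}\min\{B^2/\sigma^2,\ Cr_{n/L}^2\}. \tag{12}$$

Dividing (7) by $\sigma^2$ and arguing as for Theorem 1 gives $W_n^*(\eta)\ge cr_{n/L}^2$.

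*Impossibility.* Lemma 6 extends to a continuous density $w$ on $\Theta_0\times(0,\infty)$, as follows. Let $\tilde\sigma^2=|Y-X\tilde\theta|^2/(n\operatorname{Var}\varepsilon_1)$, draw $(t,v)$ from $w$, and put

$$T^*=f_{\tilde\theta}(x)+\frac{\tilde\sigma}{v}\Big\{T_n\Big(Xt+\frac v{\tilde\sigma}(Y-X\tilde\theta)\Big)-f_t(x)\Big\}.$$

With $\sigma'=v\sigma/\tilde\sigma$ and $\theta'=t-v(\tilde\theta-\theta)/\tilde\sigma$, we have

$$\frac{T^*-f_\theta(x)}\sigma=\frac{T_n(X\theta'+\sigma'\varepsilon)-f_{\theta'}(x)}{\sigma'} .$$

In model 0, the linear map $(t,v)\mapsto(\theta',\sigma')$ depends only on $\varepsilon$ and tends to the identity in probability. The proof of Lemma 6 now applies with the interval of (11) and $a$ replaced by the fixed block parameter.

Suppose that a procedure is minimax-rate adaptive, and that it is either pointwise-risk adaptive or based on consistent selection. As in Step 1 of the proof of Theorem 2, there is a sequence in model 0 along which the expectation in (12) is $o(r_n^2)$ for each fixed $L$. Since $r_{n/L}^2\ge cLr_n^2$, the worst-case risk divided by $r_n^2$ has lower limit at least $cL$ for every $L$. This is a contradiction, and Theorem 3 is proved. ∎

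## 6 Summary and closing remarks

Whether pointwise and minimax adaptation conflict, and how badly, depends on the error distribution. For known log-concave errors, staying within a factor $1+\eta$ of the best risk in the smaller model costs a worst-case risk of order $\omega_n(1/L)^2$. Both kinds of adaptation are possible exactly when the support has two sufficiently heavy edges, and then BIC has them. For symmetric errors of unknown scale, the cost is the minimax risk at sample size $n/L$. In that setting Yang's impossibility theorem extends from the normal density to the whole symmetric log-concave class.

Our bounds identify orders, not leading constants, and the constants depend on the dimension. The procedures use the shape of $g$. We have not treated asymmetric errors of unknown scale, where the intercept and the slopes can have different rates, or densities that are not log-concave.
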